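# Minimax Optimal Estimation of Contour Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how the difficulty of recovering a contour map from a noisy image depends on the number of contours. The error metric is the multiple level set risk of Willett and Nowak. Each of $K$ equally spaced level sets has a box-counting boundary, and no smoothness of the image is assumed. Uniformly in $K$, the minimax excess risk from $n$ observations is shown to be of order $\sqrt{\log(\log n+\sqrt n/K^2)/n}$. The error per contour therefore falls as contours are added, until $K$ is near $n^{1/4}$, and then settles at $\sqrt{\log\log n/n}$. The latter is also the exact minimax rate for denoising an image all of whose level sets are box-counting. Such images form a subset of a total variation ball, on which the optimal rate is $\sqrt{\log n/n}$. The estimator runs in polynomial time and does not use the constants defining the class.

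## I. Contour Map Estimation

A contour map of a function $f$ on $[0,1]^2$ is a family of level sets $S_k^*=\{f\ge\gamma_k\}$, $k=1,\dots,K$, at equally spaced heights. Willett and Nowak [1, Sec. V-B] measure the error of an estimated map by averaging a weighted symmetric difference over its levels. They leave $K$ as a fixed parameter. We ask how the smallest achievable risk depends on it.

One might expect no dependence, since the risk is an average of $K$ problems of the same kind. One might also expect the risk to grow, since a dense map nearly determines $f$. Instead it decreases. We prove that the minimax risk is of order

$$\sqrt{\frac{\log\Lambda}{n}},\qquad \Lambda\equiv\log n+\frac{\sqrt n}{K^2}. \tag{1}$$

This formula has three regimes.

- **Sparse maps:** for $K\le n^{1/4-\epsilon}$, the rate is $\sqrt{\log n/n}$.
- **Transition:** for $K=n^{1/4}e^{-t}$ with $t\ge\log\log n$, the rate is $\sqrt{t/n}$.
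- **Dense maps and denoising:** for $K\ge n^{1/4}/\log n$, the rate is $\sqrt{\log\log n/n}$.

The two terms of $\Lambda$ have different origins. A contour is hardest to find when the evidence for it is spread thinly over many scales. Neighboring contours restrict these scales to lie between $K/\sqrt n$, where the noise equals the contour interval, and $1/K$, the typical distance between contours. This accounts for $\sqrt n/K^2$. The other term arises because box counting constrains each scale separately. A level set can then have islands at $\log n$ different scales, each hidden among a polylogarithmic number of positions.

### A. Paper structure

Section II defines the problem. Section III constructs an estimator for one level in one square, whose error depends on the number of scales examined and not on $n$. Section IV assembles these local estimates on a dyadic tree, using only $O(\log\Lambda)$ scales per leaf, and states matching upper and lower bounds. Section V concludes, and Section VI holds the longer proofs.

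### B. Relationship to existing work

For $K$ levels, [1, Cor. 10] gives a uniform deviation bound, but no rate or lower bound. For one level, [1, Thm. 6], following [2], states the rate $\sqrt{\log n/n}$ in the plane. However, the penalty of the approximating tree is a sum over scales $j$ of terms proportional to $2^{j(d/2-1)}$. When $d=2$ these terms are equal, and the argument yields $(\log n)^{3/2}/\sqrt n$. We therefore do not rely on that statement.

The standard lower bound is $n^{-1/2}$ [2], [3]. Uniform deviation bounds cannot close the gap, because the discrepancy of regions with bounded perimeter is of order $(\log n)^{3/4}/\sqrt n$ [4]. Work on merging estimates at many thresholds, such as [5], controls the worst level and does not address the gain from averaging.

For denoising, the coarea formula places our images in a total variation ball. On a lattice, Haar thresholding attains $\sqrt{\log n/n}$ there, by the weak-$\ell_1$ estimate of [6], and this rate is optimal for the whole ball [7]. To our knowledge, neither the dependence on $K$ in (1) nor the iterated logarithm has appeared before.

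Several ideas are borrowed. Lemma 5 adapts the iterated quadratic statistics that Chatterjee and Zeitouni [8] use to detect a faint path. Bounding the overlap of two unpredictable paths comes from [9], [10], and Lemma 10 does this through local nondeterminism [11]. The entropy argument in Lemma 7 is in the spirit of [12].

## II. Multiple Level Set Estimation

### A. Error metric and function class

We observe $n$ independent copies of $(X,Y)\in[0,1]^2\times[-1,1]$. Let $f(x)=\mathbb E[Y|X=x]$ and $\gamma_k=-1+(2k-1)/K$. The excess risk of a map $\mathcal S=\{S_k\}$ is

$$\mathcal E_K(\mathcal S)\equiv\frac1K\sum_{k=1}^K\int_{S_k\triangle S_k^*}|f-\gamma_k|\,d\mathbb P_X .$$

Let $N_S(m)$ count the cells of the regular $m\times m$ partition that meet $\partial S$. The class $\mathcal D^K_{\rm BOX}(c_0,c_1)$ consists of the distributions such that

1) $\mathbb P_X$ has a density bounded by $c_0$; and
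2) $N_{S_k^*}(m)\le c_1m$ for all $m$ and $k$.

This is the class $\mathcal D_{\rm BOX}$ of [1] with $\kappa=1$, imposed at each level. We write $\mathcal D^\infty_{\rm BOX}$ when 2) holds for $\{f\ge\gamma\}$ at every real $\gamma$.

The notation $a\preceq b$ means $a\le Cb$, and $a\asymp b$ means $a\preceq b\preceq a$. Constants are absolute, except that those in the upper bounds of Section IV may depend on $c_0,c_1$.

### B. Connection to squared error

Sorting the $K$ indicators at each point makes a map nested. It cannot increase $\mathcal E_K$, because it minimizes $\sum_k(\gamma_k-f)\mathbb I_{S_k}$ for a given number of ones (compare [13]).

Identify a nested map with the function $g=-1+\frac2K\sum_k\mathbb I_{S_k}$, and let $g^*$ correspond to the true map. Raising $g$ across $\gamma_k$ changes $(g-f)^2$ by $4(\gamma_k-f)/K$. With norms in $L_2(\mathbb P_X)$, this gives

$$4\mathcal E_K(g)=\|g-f\|^2-\|g^*-f\|^2,\qquad |g^*-f|\le 1/K. \tag{2}$$

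## III. Estimation Within a Square

Let $\mathbb G\subset\mathbb Z^2$ be an $m\times m$ block of pixels, where $m=2^J$ and $J$ exceeds a large absolute constant. We observe six independent arrays $Y^i=\theta+W^i$ on $\mathbb G$. The array $\theta$ is arbitrary. The noise entries are independent and satisfy $\mathbb Ee^{tW^i(x)}\le e^{t^2/2}$ for all real $t$.

The plan is to subtract isolated spikes, keep a selected set of Haar coefficients, and then apply a perimeter penalty.

### A. Geometric preliminaries

In this section a *square* is a dyadic subsquare $Q$ of $\mathbb G$. Its side is $\ell_Q$, and $3Q$ and $7Q$ are its concentric dilates. For an array $u$ and $A\subset\mathbb G$, put $u(A)=\sum_{x\in A}u(x)$ and $|u|(A)=\sum_{x\in A}|u(x)|$. Let $\operatorname{Per}(A)$ count the pixel sides separating $A$ from $\mathbb Z^2\setminus A$. Let $\operatorname{Per}(A;Q)$ count those lying between two pixels of $Q$.

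Write $u_Q\in\mathbb R^3$ for the orthonormal Haar coefficients of $u$ at $Q$, with $u_Q=0$ for a single pixel. Put $c_Q(A)=(\mathbb I_A)_Q$. Each Haar function sums to zero along every row or along every column, so

$$|c_Q(A)|\preceq\min\{\ell_Q,\ \operatorname{Per}(A;Q),\ |A\cap Q|/\ell_Q\}. \tag{3}$$

The following facts are standard. Part (c) is a form of the boxing inequality [14].

**Lemma 1** *(a) Suppose $p=\operatorname{Per}(A;R)$ is less than the shorter side of a rectangle $R$. Then one of $R\cap A$ and $R\setminus A$ meets at most $p$ rows and columns in total, and so has at most $p^2/4$ pixels.*

*(b) Let $A^{(i)}$ be the union of the squares of side $2^i$ in which $A$ has a strict majority, with $A^{(i)}=A$ for $i\le0$ and $A^{(i)}=\emptyset$ for $i>J$. Then $|A\triangle A^{(i)}|\le2^i\operatorname{Per}(A)$ and $\operatorname{Per}(A^{(i)})\le4\operatorname{Per}(A)$. The second bound also holds for perimeters within a square of side at least $2^i$.*

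*(c) If $A$ contains at least half of a square $R$, then $R\setminus A$ is covered by disjoint subsquares of total side $\preceq\operatorname{Per}(A;R)$.*

*(d) We have $\mathbb I_A=\sum_i\pm\mathbb I_{D_i}$, where the $\partial D_i$ are simple closed curves partitioning the sides in $\partial A$.*

Below, $\mathcal H$ denotes a family of disjoint subsquares of $R$, and $\ell(\mathcal H)$ is the sum of their sides. Define

$$\operatorname{cap}_u(R)\equiv\min_{\mathcal H}\Big\{|u|\big(R\setminus\textstyle\bigcup\mathcal H\big)+\ell(\mathcal H)\Big\}.$$

This measures the mass that cannot be avoided by cutting small holes. For a family $T$ of squares, let $w_T(A)$ be the number of rows and columns of members of $T$ that meet $A$. The *enlargement* of a family replaces each member $R$ by all squares of side $\ell_R$ in $7R$.

**Lemma 2** *Suppose $\operatorname{cap}_u(R)\ge\ell_R/M$ for every $R$ in some family, where $M\ge1$. Then its enlargement $T$ satisfies $w_T(A)\preceq JM\,(|u|(A)+\operatorname{Per}(A))$ for all $A$.*

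### B. Removing spikes

Put $\sigma=3\sqrt J$ and work from pixels upward. Let $t(Q)=Y^1(Q)$ for a pixel. For a larger square, let $t(Q)$ be the sum of $s(Q')$ over its children. In both cases, $s(Q)$ is $t(Q)$ clipped to $[-2\sigma\ell_Q,2\sigma\ell_Q]$. Set

$$\theta^0=\sum_Q\frac{t(Q)-s(Q)}{|Q|}\,\mathbb I_Q,\qquad r=\theta-\theta^0 .$$

**Lemma 3** *With probability at least $1-m^{-2}$, for all $Q$ and $A$,*

$$|r(Q)|\le5\sigma\ell_Q,\qquad |r_Q|\preceq\sqrt J,\qquad |r|(A)\preceq J^2\big(|\theta|(A)+\operatorname{Per}(A)\big).$$

Each later step conditions on the arrays already used and assumes the conclusions of the earlier lemmas.

### C. Selecting coefficients

Let $\chi_Q=\langle(Y^2-\theta^0)_Q,(Y^3-\theta^0)_Q\rangle$, an unbiased estimate of $|r_Q|^2$. Define recursively

$$F(R)=\min\Big\{2J^3\ell_R,\ \ \ell_R\chi_R+\sum_{R'\text{ child of }R}F(R')\Big\}.$$

Call $R$ *saturated* if the first term attains the minimum. Let $\mathcal H_R$ consist of the maximal saturated squares contained in $R$, possibly $R$ itself. A subsquare of $R$ is *visible* if it lies in no member of $\mathcal H_R$. Put

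$$V(R)=\sum_{Q\text{ visible in }R}\ell_Q|r_Q|^2+J^3\ell(\mathcal H_R).$$

**Lemma 4** *With probability at least $1-m^{-2}$, every $R$ satisfies $V(R)\le3J^3\ell_R$ and $V(R)\preceq J^3\operatorname{cap}_r(R)$.*

Call a family $\mathcal B$ of subsquares of $R$ *$\beta$-thin* if it is closed under taking ancestors within $R$ and has at most $\beta2^j$ members at each depth $j$. The next lemma detects signal along such a family without knowing where the family lies.

**Lemma 5** *Fix $\beta\ge1$. There is a test for each $R$, based on $Y^4,Y^5$, such that with probability at least $1-m^{-2}$ the following hold for all $R$.*

*(a) If the test rejects, then $V(R)\ge e^{-C\log^2J}\ell_R$.*

*(b) Otherwise, $\sum_{Q\in\mathcal B\text{ visible}}\ell_Q|r_Q|\le C_\beta\sqrt J\,\ell_R$ for every $\beta$-thin $\mathcal B$.*

*Flag* $R$ if its test rejects or if $\ell(\mathcal H_R)\ge\ell_R/J$. Let $T$ be the enlargement of the flagged family. With $\Pi_T$ the projection onto the Haar functions of squares in $T$, define

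$$\widehat\theta=\theta^0+\Pi_T(Y^6-\theta^0).$$

Then $\widehat\theta-\theta=\Pi_TW^6-(r-\Pi_Tr)$. The next two lemmas control these terms.

**Lemma 6** *For all $A$, $|(r-\Pi_Tr)(A)|\preceq\sqrt J\operatorname{Per}(A)$.*

**Lemma 7** *For any fixed family $T$, with probability at least $1-m^{-2}$, all $A$ satisfy*

$$|(\Pi_TW^6)(A)|\preceq\sqrt J\operatorname{Per}(A)+e^{-J^{1/3}}w_T(A).$$

Proofs of Lemmas 1–7 appear in Section VI.

### D. The local estimate

Let $\widehat S$ maximize $\widehat\theta(S)-\lambda\operatorname{Per}(S)$ over $S\subset\mathbb G$, where $\lambda$ is a sufficiently large multiple of $\sqrt J$. Write $e(S)=|\theta|(S\triangle\{\theta\ge0\})$.

**Theorem 8** *With probability at least $1-1/m$, we have $e(\widehat S)\le3e(S)+4\lambda\operatorname{Per}(S)$ for every $S\subset\mathbb G$.*

**Proof of Theorem 8** By Lemmas 4 and 5, flagged squares have $\operatorname{cap}_r(R)\ge e^{-C\log^2J}\ell_R$. Lemmas 2 and 3 then give $w_T(A)\le e^{C\log^2J}(|\theta|(A)+\operatorname{Per}(A))$, with a larger $C$. Since $J$ is large, Lemmas 6 and 7 imply

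$$|(\widehat\theta-\theta)(A)|\le\lambda\operatorname{Per}(A)+\tfrac12|\theta|(A)\qquad\text{for all }A.$$

Apply this to $\widehat S\setminus S$ and $S\setminus\widehat S$, whose perimeters sum to at most $\operatorname{Per}(S)+\operatorname{Per}(\widehat S)$. By optimality of $\widehat S$,

$$e(\widehat S)-e(S)=\theta(S)-\theta(\widehat S)\le2\lambda\operatorname{Per}(S)+\tfrac12\big(e(S)+e(\widehat S)\big).$$

Rearranging proves the claim. ■

## IV. Performance Analysis

### A. Assembling the map on a tree

We return to $[0,1]^2$, and now measure $\ell_Q$ in its units. Let $N$ be the power of two with $N^2\le n<4N^2$, and call the dyadic squares of side $1/N$ *cells*. Take $J=\lceil4\log_2\Lambda\rceil$, increased if necessary to the constant of Section III. Thus $m=2^J\ge\Lambda^4$.

From the first half of the data take six disjoint subsamples whose sizes are independent Poisson variables of mean $n'=n/24$. They fail to fit with probability at most $e^{-cn}$, which has a negligible effect on the risk.

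Fix a level $\gamma_k$ and a dyadic square $Q$ with $\ell_Q\ge1/N$. Divide $Q$ into pixels of side $h=\max(\ell_Q/m,1/N)$. For each subsample, average $Y_i-\gamma_k$ in each cell, using zero for an empty cell. Sum these averages over each pixel and divide by $hN$. Pad with zeros if there are fewer than $m^2$ pixels.

The cell averages are independent and lie in an interval of length 2. By Hoeffding's lemma, the six arrays meet the assumptions of Section III, with

$$\theta(x)=\frac{n'}{hN}\int_x(f-\gamma_k)\,\omega\,d\mathbb P_X. \tag{4}$$

Here $\omega=(1-e^{-n'p})/(n'p)\asymp1$ on a cell of probability $p$. Let $\widehat S^+_{k,Q}$ be the estimate of Theorem 8, restricted to $Q$. Let $\widehat S^-_{k,Q}$ be the complement in $Q$ of the estimate from the negated arrays.

A *candidate* is a quadtree partition $\pi$ with integers $0\le k_1\le k_2\le k_3\le K$ at each leaf, all multiples of $\lceil K/n\rceil$. On a leaf $Q$, its set at level $k$ is

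$$Q\ \ (k\le k_1),\qquad\widehat S^-_{k,Q}\ \ (k_1<k\le k_2),\qquad\widehat S^+_{k,Q}\ \ (k_2<k\le k_3),\qquad\emptyset\ \ (k>k_3).$$

Sorting turns a candidate into a function $g$. The estimator $\widehat g$ minimizes the mean of $(Y_i-g(X_i))^2$ over the second half of the data, plus the penalty

$$\Phi_n(\pi)=C\left(\frac{|\pi|\log n}{n}+\frac1K\sqrt{\frac{|\pi|\log n}{n}}\right).$$

Each local maximization is a minimum cut [15]. Dynamic programming finds the best candidate for each value of $|\pi|$. The running time is therefore polynomial in $n$ and $K$.

**Theorem 9** *For all sufficiently large $n$ and all $K\ge1$,*

$$\sup_{\mathcal D^K_{\rm BOX}(c_0,c_1)}\mathbb E\,\mathcal E_K(\widehat g)\preceq\sqrt{\frac{\log\Lambda}n}.$$

The proof is in Section VI.

### B. Lower bounds

For sparse maps we need a short random curve whose independent copies rarely run close together. Let $p_w(t)=2w/(\pi(t^2+4w^2))$, a Cauchy density.

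**Lemma 10** *Let $w=2^{-J}$, with $J$ any sufficiently large integer. There is a random continuous $\psi:[0,1]\to[1/4,3/4]$ of total variation at most $1/8$ such that, for an independent copy $\psi'$,*

$$\mathbb Ee^{c\mathcal L/J}\le8,\qquad\text{where }\ \mathcal L\equiv\int_0^1p_w(\psi(u)-\psi'(u))\,du$$

*and $c>0$ is an absolute constant.*

**Theorem 11** *There is an absolute constant $c_*$ such that, for $c_0\ge1$, $c_1\ge c_*$, all sufficiently large $n$ and all $K\ge1$,*

$$\inf_{\widehat{\mathcal S}}\ \sup_{\mathcal D^K_{\rm BOX}(c_0,c_1)}\mathbb E\,\mathcal E_K(\widehat{\mathcal S})\succeq\sqrt{\frac{\log\Lambda}n}.$$

*The infimum includes randomized estimators.*

Both proofs are deferred to Section VI. Together, Theorems 9 and 11 establish (1).

### C. Denoising

**Corollary 12** *For $c_0\ge1$ and $c_1\ge c_*$,*

$$\inf_{\widehat f}\ \sup_{\mathcal D^\infty_{\rm BOX}(c_0,c_1)}\mathbb E\|\widehat f-f\|^2\asymp\sqrt{\frac{\log\log n}n}.$$

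**Proof of Corollary 12** For the upper bound, apply Theorem 9 and (2) with $K=N$. The lower bound is (11) below, whose construction lies in $\mathcal D^\infty_{\rm BOX}$. ■

## V. Conclusions

In the plane, the worst cases for the individual levels of a dense contour map cannot all occur in one image. A dense map can consequently be estimated more accurately, per contour, than a single contour. The improvement stops at $\sqrt{\log\log n/n}$, which is also the rate for recovering the image itself in squared error.

These results identify orders of magnitude. The constants in the local estimator are large, and no claim is made about its practical performance. Unequally spaced levels and the classes with $\kappa>1$ are not treated.

## VI. Proofs of Lemmas and Theorems

**Proof of Lemma 1** (a) The indicator of $A$ is nonconstant on at most $p$ rows and columns. Some row and some column are constant, so all constant rows and columns share one value.

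(b) By (a), the minority in a square $Q$ has at most $\ell_Q\operatorname{Per}(A;Q)$ pixels. For $i>J$, use $|A|\le m\operatorname{Per}(A)$. If two adjacent squares receive different labels, (a) shows that their union contains perimeter at least $2^i$. Each pixel side lies in at most four such unions.

(c) For each pixel of $R\setminus A$, take the parent of the largest subsquare containing it in which $R\setminus A$ has a strict majority. In this parent, $R\setminus A$ has density in $[1/8,1/2]$. Keep the maximal parents and apply (a).

(d) Orient $\partial A$, split it into simple cycles, and add their winding numbers. ■

**Proof of Lemma 2** Fix $R$ in the family and put $p=\operatorname{Per}(A;7R)$. The squares replacing $R$ contribute at most $98\ell_R$ to $w_T(A)$. Their contribution is $O(p)$ if $p\ge\ell_R$, or if $A\cap7R$ meets at most $p$ rows and columns.

In the remaining case, Lemma 1(a) shows that $A$ contains most of $R$. Lemma 1(c) then gives $\ell_R/M\le|u|(A\cap R)+Cp$. Sum over $R$, using the bounded overlap of the sets $7R$ at each scale. ■

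**Proof of Lemma 3** With the stated probability, $|W^1(Q)|\le\sigma\ell_Q$ for all $Q$. Put $o_Q=t(Q)-s(Q)$. For a pixel, $|o_Q|\le|\theta|(Q)$. Otherwise $|o_Q|\le2\sigma\ell_Q$. Since $Y^1(Q)=s(Q)+\sum_{Q'\subset Q}o_{Q'}$,

$$r(Q)=s(Q)-W^1(Q)-\sum_{Q'\supsetneq Q}o_{Q'}|Q|/|Q'|.$$

This gives the first bound. The second follows by applying it to the children of $Q$.

Because $W^1(Q)$ lies in the clipping interval,

$$|s(Q)-W^1(Q)|\le\min\{3\sigma\ell_Q,\ |t(Q)-W^1(Q)|\}.$$

By induction, $|t(R)-W^1(R)|\le|\theta|(R\setminus\bigcup\mathcal H)+3\sigma\ell(\mathcal H)$ whenever $R\notin\mathcal H$. If $o_R\ne0$, the left side exceeds $\sigma\ell_R$, so $\operatorname{cap}_\theta(R)\ge\ell_R/3$. For the family $T_0$ of such squares, $|\theta^0|(A)\le|\theta|(A)+2\sigma w_{T_0}(A)$. Lemma 2 gives the third bound. ■

**Proof of Lemma 4** We have

$$\chi_Q-|r_Q|^2=\langle W^2_Q,W^3_Q\rangle+\langle r_Q,W^2_Q+W^3_Q\rangle.$$

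For a fixed family of $q$ squares of equal size, Bernstein's inequality and the sub-Gaussian tail bound give, with probability at least $1-m^{-5}$,

$$\Big|\sum(\chi_Q-|r_Q|^2)\Big|\preceq\sqrt{Jq}+J+\Big(J\sum|r_Q|^2\Big)^{1/2}. \tag{5}$$

The right side is $O(J\sqrt q)$ by Lemma 3. Put $\mu(R)=\sum_{Q\subset R}\ell_Q|r_Q|^2$, and define $\widehat\mu(R)$ with $\chi_Q$ in place of $|r_Q|^2$. A union bound gives $|\widehat\mu(R)-\mu(R)|\le J^3\ell_R$ for all $R$.

Write $\mu(R;\mathcal H)=\mu(R)-\sum_{H\in\mathcal H}\mu(H)$, and likewise for $\widehat\mu$. The recursion defining $F$ says that

$$F(R)=\min_{\mathcal H}\{\widehat\mu(R;\mathcal H)+2J^3\ell(\mathcal H)\},$$

with the minimum attained at $\mathcal H_R$. Hence $V(R)\le F(R)+J^3\ell_R\le3J^3\ell_R$.

We claim that $V(R)\le\mu(R;\mathcal H)+3J^3\ell(\mathcal H)$ for every $\mathcal H$. This was just shown when $R\in\mathcal H$. For saturated $R$, it follows from the last display, since $F(R)=2J^3\ell_R$ and $V(R)=J^3\ell_R$. In all other cases, both sides equal $\ell_R|r_R|^2$ plus the corresponding sums over children, so induction applies.

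Finally, $\ell_Q|r_Q|^2\preceq\sqrt J\sum_{Q'}|r(Q')|$, where $Q'$ runs over the children of $Q$. If $Q$ lies in no member of $\mathcal H$, split each child into members of $\mathcal H$ and a remainder. Lemma 3 and a sum over scales give

$$\mu(R;\mathcal H)\preceq J^2\Big(|r|\big(R\setminus\textstyle\bigcup\mathcal H\big)+\ell(\mathcal H)\Big).$$

Minimizing over $\mathcal H$ completes the proof. ■

**Proof of Lemma 5** Fix $R$, and let $j(Q)$ denote depth below $R$. For visible $Q$, put $a_Q=|r_Q|$ and form $\chi'_Q$ as before, but from $Y^4,Y^5$. For other $Q$, set both to zero. Lemma 4 gives

$$\sum_{Q\subset R'}2^{-j(Q)}a_Q^2\le3J^3\,2^{-j(R')}\qquad\text{for all }R'\subset R. \tag{6}$$

*Shallow depths.* For each $j<4J^{1/4}$, reject if $\sum_{j(Q)=j}\chi'_Q>C(\sqrt J2^j+J)$. By (5), rejection implies $\sum_{j(Q)=j}a_Q^2\ge2^j$, which gives (a). Otherwise this sum is $O(\sqrt J2^j+J)$. By Cauchy–Schwarz, depth $j$ then contributes $O(J^{1/4}+\sqrt J2^{-j/2})$ to $\sum_{\mathcal B}2^{-j(Q)}a_Q$. These contributions sum to $O(\sqrt J)$.

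*Initial arrays.* Cover the remaining depths by windows $[2d,4d)$, where $d\ge J^{1/4}$ is a power of two. For one window, and each square $U$ of depth $d$, put

$$Z_U=\frac1{4\sqrt d}\sum_{Q\subset U,\ 2d\le j(Q)<4d}2^{d-j(Q)}\chi'_Q .$$

For any array at depth $d$, write $z_U=\mathbb EZ_U$ and $\nu(Q)=2^{-d}\sum_{U\subset Q}z_U$. Call the array *$B$-regular* if its entries are independent and

$$z_U\ge0,\quad\operatorname{Var}Z_U\le1,\quad\|Z_U-z_U\|_{L_J}\le B,\quad\nu(Q)\le B2^{-j(Q)}\ \text{ for }j(Q)\le d.$$

The initial array is $J^4$-regular. Indeed, the part of $Z_U$ bilinear in $W^4,W^5$ has squared Hilbert–Schmidt norm at most $3/8$. Its variance is thus at most $3/8$, and its $L_J$ norm is $O(J)$. By (6), the linear part has squared coefficient norm $O(J^32^{-d})$, and the bound on $\nu$ holds.

*Amplification.* From a $B$-regular array at depth $d$, form an array at depth $d/4$ as follows. Let $v_Q$ be the unit vector that is constant and positive on the squares $U\subset Q$ and zero elsewhere. For $U'$ of depth $d/4$, let $\mathbf M$ be the matrix

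$$\frac1{4\sqrt d}\sum_{Q\subset U',\ d/2\le j(Q)<3d/4}2^{d/4-j(Q)}v_Qv_Q^{\top}$$

with its diagonal deleted. Set $Z'_{U'}=Z^\top\mathbf MZ$.

We perform $q=\lceil\log_2\log_2J\rceil+1$ such steps, and will show that each replaces $B$ by $JB^2$. Throughout, therefore, $d\ge J^{1/5}$ and $B\le e^{C\log^2J}$. In particular $JB2^{-d/8}=o(1)$.

If $Q'$ lies $i$ generations below $Q$, then $\langle v_Q,v_{Q'}\rangle^2=4^{-i}$. Summing over nested pairs gives $\|\mathbf M\|_{\rm HS}\le1/4$. At each depth $j$, we have $\sum_{Q\subset U'}\nu(Q)^2\le B^22^{-j-d/4}$. It follows that $\|\mathbf Mz\|_2\le\sqrt d\,B2^{-d/8}=o(1)$. With $\xi=Z-z$,

$$Z'_{U'}-z'_{U'}=\xi^\top\mathbf M\xi+2\langle\mathbf Mz,\xi\rangle .$$

This has variance at most 1. Its $L_J$ norm is at most $JB^2$, by two applications of the martingale inequality $\|\sum D_i\|_{L_J}^2\le J\sum\|D_i\|_{L_J}^2$ [16]. Moreover,

$$\nu'(U')=\frac1{4\sqrt d}\sum_Q2^{j(Q)}\sum_{U\ne\widetilde U\subset Q}\nu(U)\nu(\widetilde U)\le JB\,\nu(U'), \tag{7}$$

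where $Q$ ranges as in $\mathbf M$. So the new array is $JB^2$-regular.

For a $\beta$-thin $\mathcal B$, let $b$ be the sum of $\nu(U)$ over its members of depth $d$. In (7), keep only pairs from $\mathcal B$, and apply Cauchy–Schwarz at each depth. This yields

$$b'\ge\frac{\sqrt d}{16}\Big(\frac{b^2}\beta-B2^{-d/4}b\Big).$$

Thus $y=b\sqrt d$ satisfies $y'\ge y^2/(64\beta)$ whenever $y\ge1$. If initially $y\ge128\beta$, then after $q$ steps $y\ge J^2$, and so $\nu(R)\ge J^{3/2}$.

*The test.* For the final array, the statistic $2^{-d}\sum_UZ_U$ has mean $\nu(R)$. Rosenthal's inequality [17] states that independent centered variables satisfy

$$\Big\|\sum\xi_i\Big\|_{L_J}\preceq J\max\Big\{\Big(\sum\mathbb E\xi_i^2\Big)^{1/2},\Big(\sum\mathbb E|\xi_i|^J\Big)^{1/J}\Big\}.$$

Here both terms in the maximum are at most 1. By Markov's inequality, the statistic is within $CJ$ of its mean with probability at least $1-m^{-5}$. Reject if it exceeds $J^{5/4}$.

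Rejection forces the final $\nu(R)$ to be at least 1, and iterating (7) gives (a). Without rejection, the initial $y$ is less than $128\beta$ for every $\beta$-thin $\mathcal B$. The sum of $2^{-j(Q)}a_Q^2$ over members of $\mathcal B$ in the window is then at most $512\beta$. By Cauchy–Schwarz, the window contributes $O(\beta\sqrt d)$ to $\sum_{\mathcal B}2^{-j(Q)}a_Q$. Summing over the powers of two $d\le J$ proves (b). A union bound covers all $O(Jm^2)$ tests. ■

**Proof of Lemma 6** The constant component of $r$ contributes at most $5\sigma|A|/m\preceq\sqrt J\operatorname{Per}(A)$. It remains to bound $\sum_{Q\notin T}\langle r_Q,c_Q(A)\rangle$, which is linear in $\mathbb I_A$.

Suppose some square has $\operatorname{Per}(A;Q)>8\ell_Q$. Take a minimal one and split off $A\cap Q$. This piece has perimeter at most $\frac32\operatorname{Per}(A;Q)$, while the perimeter of the remainder drops by at least $\frac12\operatorname{Per}(A;Q)$. By minimality, the piece has perimeter at most $18\ell_{Q'}$ within every square $Q'$.

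Repeat this operation, and then apply Lemma 1(d). At the cost of a factor 3, we may assume that $\partial A$ is one simple closed curve and that $\operatorname{Per}(A;Q)\le18\ell_Q$ for all $Q$.

Let $\delta$ be the diameter of this curve in the maximum norm. By (3) and Lemma 3, squares of side greater than $\delta/4$ contribute $O(\sqrt J\delta)$. Let $\mathcal B=\{Q:\operatorname{Per}(A;Q)>0\}$. If $Q\in\mathcal B$ and $\ell_Q\le\delta/4$, the curve has length at least $\ell_Q$ inside $3Q$. Its length in any $3R$ is $O(\ell_R)$. Hence $\mathcal B$ is $\beta$-thin within every square of side at most $\delta/4$, for an absolute $\beta$.

If such a square $R$ is unflagged, Lemmas 5(b) and 3 give

$$\sum_{Q\in\mathcal B,\ Q\subset R}\ell_Q|r_Q|\preceq\sqrt J\ell_R+J^{3/2}\ell(\mathcal H_R)\preceq\sqrt J\ell_R .$$

Among the members of $\mathcal B\setminus T$ of side at most $\delta/4$, greedily choose squares $Q_i$, largest first, with the sets $3Q_i$ disjoint. Then $\sum_i\ell_{Q_i}\le\operatorname{Per}(A)$. Every other such member lies in some $7Q_i$ and is no larger than $Q_i$. Since $Q_i\notin T$, all squares of side $\ell_{Q_i}$ in $7Q_i$ are unflagged. Apply the last display to them and use (3). ■

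**Proof of Lemma 7** *Step 1: reduction to a Gaussian expectation.* Let $G$ be a standard Gaussian array. For $P,M\ge2$, let $\mathcal A=\{A:\operatorname{Per}(A)\le P,\ w_T(A)\le MP\}$. We will prove

$$\mathbb E\max_{A\in\mathcal A}|(\Pi_TG)(A)|\preceq P\big(\sqrt J+(\log J)^{3/2}\log(JM)\big). \tag{8}$$

To see that this suffices, put $\epsilon=e^{-J^{1/3}}$ and define the seminorm

$$\|u\|_*=\max_{A\ne\emptyset}\frac{|(\Pi_Tu)(A)|}{\sqrt J\operatorname{Per}(A)+\epsilon w_T(A)}.$$

Each ratio is $J^{-1/2}$-Lipschitz in $u$, because $\sqrt{|A|}\le\operatorname{Per}(A)$. The right side of (8) is $O(P(\sqrt J+\epsilon M))$, since $\log(JM)\le\log(J^2/\epsilon)+\epsilon M/J$. Divide the sets $A$ into $O(J^2)$ classes according to dyadic values of $P$ and $M$. Gaussian concentration then gives $\mathbb E\|G\|_*^J\le C^J$.

For independent centered sub-Gaussian entries, symmetrization and tail comparison [18, Lemmas 6.3 and 4.6] give $\mathbb E\|W^6\|_*^J\le C^J\mathbb E\|G\|_*^J$. Markov's inequality proves the lemma.

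*Step 2: large coefficients.* Put $s=\lceil10\log_2J\rceil$ and $\tau=C\sqrt s$. Split $G_Q=G_Q^<+G_Q^>$ according to whether $|G_Q|\le\tau$. Group the squares of each size into dyadic blocks of $2^s\times2^s$ squares, or one block if there are fewer. In each block, $\mathbb E\exp(\frac14\sum|G_Q^>|^2)\le e$. The largest block norm $\Xi$ of $G^>$ therefore satisfies $\mathbb E\Xi\preceq\sqrt J$.

A closed curve of length $p$ meets $O(1+p/(2^s\ell))$ blocks of squares of side $\ell$. For its interior $D$, (3) and Cauchy–Schwarz give

$$\sum_Q|G_Q^>||c_Q(D)|\preceq\Xi\sum_{\ell\text{ dyadic}}\Big(1+\sqrt{\frac p{2^s\ell}}\Big)\min\Big\{\sqrt{p\ell},\frac{p^2}\ell\Big\}\preceq\Xi p .$$

By Lemma 1(d), $G^>$ contributes $O(\sqrt JP)$ to (8).

*Step 3: conditional copies.* Let $A\in\mathcal A$ now be the random set maximizing $\sum_{Q\in T}\langle G_Q^<,c_Q(A)\rangle$. By symmetry, it suffices to bound the expectation of this maximum.

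Let $\mathcal F_i$ be generated by the sets $A^{(i')}$, $i'\ge i$. By Lemma 1(b), $\partial A^{(i)}$ consists of at most $4P2^{-i}$ sides of squares. The logarithm of the number of atoms of $\mathcal F_i$ is thus $O(JP2^{-i})$.

Let $T_j$ be the members of $T$ of side $2^j$. Given $\mathcal F_{j+s}$, draw a copy $A'$ of $A$ that is conditionally independent of $G$. By (3), the coefficients of any member of $\mathcal A$ on $T_j$ have norm $O(\sqrt{2^jP})$. The maximal inequality for finitely many sub-Gaussian variables, applied to the conditional means, gives

$$\mathbb E\sum_{Q\in T_j}\langle G_Q^<,c_Q(A')\rangle\preceq\sqrt{JP2^{-j-s}}\sqrt{2^jP}\preceq P/J .$$

Since $|G_Q^<|\le\tau$, (8) follows once we show

$$\sum_{j=1}^J\mathbb E\sum_{Q\in T_j}|c_Q(A)-c_Q(A')|\preceq Ps\log(JM). \tag{9}$$

*Step 4: reduction to edges on lines.* Call a row or column of a member of $T$ a *segment*, and call its two endpoints *marks*. A segment $L$ of length $2^j$ contributes to (9) at most a constant times

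$$2^{-j}\min\big\{|L\cap(A\triangle A')|,\ \mu_L(A)+\mu_L(A')\big\},$$

where $\mu_L(A)=\min\{|L\cap A|,|L\setminus A|\}$.

Each row or column of $\mathbb Z^2$ that meets $A$ splits into maximal intervals of $A$, called *runs*, and of its complement, called *gaps*. There are $O(P)$ such pieces. A run $I$ and a gap $I'$ on one line form a *pair* if all pieces between them are shorter than both. A pair is determined by its shorter member and a direction, so there are $O(P)$ pairs.

Suppose the closure of $I$ contains a mark, and let $y$ be the one nearest to $I'$. Let $a\ge0$ be the least integer with $\operatorname{dist}(y,I')\le2^a$. Let $b$ be the largest integer with $2^{b+1}\le\min(|I|,|I'|)$. If $a\le b$, call $\eta=(\text{line},\text{direction},y,a,b)$ an *edge of $A$*. With the line oriented from $I$ to $I'$,

$$(y-2^b,y)\subset A,\qquad(y+2^a,y+2^b)\cap A=\emptyset .$$

A tuple $\eta$ is *active* at scale $j$ if $a+s\le j\le b-2s$. Its *window* is then $(y-2^j,y+2^j)$. In the window of an active edge, $A$ differs from the half-line $(-\infty,y)$ in at most $2^{j-s}$ pixels. Active edges on one line have disjoint windows, because their pairs are separated by pieces longer than $2^{j+2s}$.

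Call a segment of length $2^j$ *explained* if its closure contains the mark of an active edge of $A$. We claim that the sum of $2^{-j}\mu_L(A)$ over unexplained segments of all scales is $O(sP)$.

Call a piece long if its length is at least $2^{j+1}$. Unless $L$ meets both a long run and a long gap, $\mu_L(A)$ is at most the part of $L$ covered by short pieces. Each piece contributes at most 4 in this way, over all scales. If $L$ does meet both, they form a pair, and its edge has $y\in\overline L$ and $a\le j\le b$. Each pair has at most one such segment per scale, and its edge is inactive at no more than $3s$ of these scales. This proves the claim.

For an active tuple $\eta$, let $N_\eta\in\mathcal F_{j-2s}$ be the event that $A^{(j-2s)}$ differs from the half-line in more than $2^{j-s+1}$ pixels of the window. Let $N'_\eta$ be the same event for $A'$. If $\eta$ explains $L$, then

$$2^{-j}|L\cap(A\triangle A')|\le\mathbb I_{N'_\eta}+3\cdot2^{-s}+2^{-j}\big|L\cap(A'\triangle A'^{(j-2s)})\big|.$$

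By Lemma 1(b), the last two terms sum to $O(2^{-s}P)$ at each scale. Let $C_\eta$ be the event that $\eta$ is an edge of $A$. Since $A$ and $A'$ are exchangeable, (9) reduces to

$$\sum_j\sum_{\eta\text{ active at }j}\mathbb P(C_\eta\cap N'_\eta)\preceq Ps\log(JM). \tag{10}$$

*Step 5: an entropy bound.* Let $E_\eta\supset C_\eta$ be the event that $(y-2^b,y)$ meets $A$, and let $E'_\eta$ be the same event for $A'$. Two exceptional counts are $O(2^{-s}P)$ at every scale.

- The first is the number of active edges of $A$ for which $N_\eta$ holds. Each has at least $2^{j-s}$ pixels of $A\triangle A^{(j-2s)}$ in its window.
- The second is the number for which $E'_\eta$ fails. Each supplies an interval of $A\setminus A'$ of length at least $2^{j+2s}$. These intervals have overlap at most four, and $|A\triangle A'|\le2^{j+s+1}P$.

For each tuple, put $q_i=\mathbb P(C_\eta|\mathcal F_i)$ and $v_i=\mathbb P(E_\eta|\mathcal F_i)$. Define

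$$\Psi_i=\sum_\eta\mathbb E\big[q_i\log(v_i/q_i)\big]\ge0 .$$

For $i'<i$ and $\rho=q_i/v_i$ (with $0/0=0$), the tower property gives

$$\Psi_i-\Psi_{i'}=\sum_\eta\mathbb E\Big[q_{i'}\log\frac{q_{i'}}{\rho v_{i'}}-q_{i'}+\rho v_{i'}\Big].$$

The bracket is at least $(\sqrt{q_{i'}}-\sqrt{\rho v_{i'}})^2$. It is therefore nonnegative and at least $q_iv_{i'}/2-q_{i'}$.

Take $i=j+s$ and $i'=j-2s$, keep only active tuples, and restrict each expectation to $N_\eta$. Conditional independence gives $\mathbb E[q_iv_{i'}\mathbb I_{N_\eta}]=\mathbb P(C_\eta\cap E'_\eta\cap N'_\eta)$. With the two exceptional counts, we obtain

$$\sum_{\eta\text{ active at }j}\mathbb P(C_\eta\cap N'_\eta)\le2(\Psi_{j+s}-\Psi_{j-2s})+C2^{-s}P .$$

The sum over $j$ is at most $6s\Psi_\infty+CP$, where $\Psi_\infty=\sum_\eta q\log(v/q)$ uses unconditional probabilities.

It remains to bound $\Psi_\infty$. Let $n_\eta\ge1$ count the marks in $[y-2^b,y]$. The closures of the runs contain $O(MP)$ marks, and each run supports $O(J^2)$ edges. Thus $\sum_\eta qn_\eta\preceq J^2MP$. If $y$ is the $i$th mark inside a gap and $E_\eta$ holds, then $n_\eta\ge i$. Thus also $\sum_\eta vn_\eta^{-2}\preceq J^2MP$. Finally, $\sum_\eta q\preceq P$.

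Write $\log(v/q)=\log(v/(qn_\eta^2))+2\log n_\eta$, and apply $\log x\le\log(J^2M)+x/(J^2M)$ to each logarithm. This gives $\Psi_\infty\preceq P\log(JM)$ and proves (10). ■

**Proof of Theorem 9** *Selection.* Condition on the first half of the data. The difference $(Y-g(X))^2-(Y-g^*(X))^2$ is bounded and has mean $4\mathcal E_K(g)$. By (2), its second moment is $O(\mathcal E_K(g)+K^{-2})$. There are at most $(Cn^3)^t$ candidates with $t$ leaves.

By Bernstein's inequality, with probability at least $1-1/n$, every empirical difference is within $2\mathcal E_K(g)+\Phi_n(\pi)$ of its mean. Hence

$$\mathcal E_K(\widehat g)\preceq\min_g\{\mathcal E_K(g)+\Phi_n(\pi)\}.$$

It suffices to exhibit one good candidate.

*The partition.* Say that level $k$ *cuts* $Q$ if $Q$ meets both $S_k^*$ and its complement. Let $n_Q$ count these levels. Box counting gives

$$\sum_{\ell_Q\ge1/N}n_Q\ell_Q\preceq K\log n,\qquad\sum_{\ell_Q=1/N}n_Q\preceq KN .$$

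Starting from $[0,1]^2$, split $Q$ as long as $\ell_Q>1/N$ and $n_Q\ell_Q>K\Lambda^3/N$. The resulting partition has $|\pi|\preceq1+N\log n/\Lambda^3$.

We have $\Lambda^3\ge(\log n)^2\max(1,\sqrt n/K^2)$. Also $K^{-2}\log n\preceq\log\Lambda$, as one sees by treating $K\le n^{1/8}$ and $K>n^{1/8}$ separately. It follows that $\Phi_n(\pi)\preceq\sqrt{\log\Lambda/n}$. On a leaf larger than a cell, any level that cuts it satisfies

$$|f-\gamma_k|\le\frac{2(n_Q+1)}K\le\frac{4\Lambda^3}{N\ell_Q}.$$

*The labels.* At each leaf, choose $k_1,k_3$ so that the cutting levels are those in $(k_1,k_3]$. All other levels incur no loss there.

Let $\bar S_k$ be the union of the cells contained in $S_k^*$. Let $p_{k,Q}$ be the length of its boundary in the interior of $Q$. Box counting gives $\sum_{Q\in\pi}p_{k,Q}\le4c_1$. Let $S_{k,Q}$ consist of the pixels in which $\bar S_k$ has a strict majority. By Lemma 1(a) and (b), the smaller of $S_{k,Q}$ and $Q\setminus S_{k,Q}$ has full perimeter $O(p_{k,Q}/h)$ in pixel units.

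The sets $S_{k,Q}$ decrease in $k$. We can therefore choose $k_2$ so that Theorem 8 is always applied with the smaller set as comparator. Rounding the three indices down to multiples of $\lceil K/n\rceil$ affects at most $3K/n$ levels per leaf and costs $O(1/n)$.

*The risk.* The set $S_{k,Q}$ is correct on every uncut pixel. By Theorem 8 and (4), the expected loss on $Q$ at a cutting level is at most a constant times

$$\frac{\sqrt J}Np_{k,Q}+\int_{\text{cut pixels}}|f-\gamma_k|\,d\mathbb P_X+\frac{\Lambda^3\ell_Q}{mN}.$$

The last term covers the failure event of Theorem 8. When $Q$ is a cell, the middle term alone bounds the loss.

Sum over leaves and average over levels. The first term gives $O(\sqrt J/N)$. Cut pixels that are cells give $O(1/N)$. Any other cut pixel has side $h=\ell_Q/m$ and loss $O(\Lambda^3h/(mN))$. These pixels and the failure terms together give $O(\Lambda^3\log n/(mN))=O(1/N)$. Sorting does not increase the total, and $J\asymp\log\Lambda$. ■

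**Proof of Lemma 10** Let $\psi(0)$ be uniform on $[3/8,5/8]$. Let $\psi$ have derivative $\alpha\sum_I\xi_I\mathbb I_I$, where $I$ ranges over dyadic intervals of length at least $w$, the $\xi_I$ are independent standard normals, and $\alpha=1/(16\sqrt{J+1})$. The total variation is at most $1/8$ with probability at least $1/2$. We will condition on this event, so it suffices to prove the bound 2 without conditioning.

Put $H=\psi-\psi'$. By Jensen's inequality, we may replace $\mathcal L$ by $4w\sum_up_w(H(u))$, where $u$ runs over an arbitrary translate of a grid of spacing $4w$. Each summand is at most 1. For $0\le t\le1$, we therefore need only bound

$$\mathbb E\prod_u\big(1+8tw\,p_w(H(u))\big).$$

Fix grid points $u_1<\dots<u_q$. Order the intervals between consecutive points by decreasing length $r_i$, breaking ties by position. Let $\sigma_i$ be the conditional standard deviation of the increment of $H$ on interval $i$, given the increments on all earlier intervals. The variable $H(0)$ has density at most 4 and is independent of the increments. Since $p_w$ is a probability density,

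$$\mathbb E\prod_{i=1}^qp_w(H(u_i))\le4\prod_{i=1}^{q-1}\sigma_i^{-1}.$$

Consider the nearest earlier intervals to the left and right of interval $i$, where they exist. Call the later of these its *parent*, and let $\rho_i$ be the parent's length. For the first interval, put $\rho_i=1$. We claim that

$$\sigma_i\succeq\alpha r_i\sqrt{1+\log_2(\rho_i/r_i)}.$$

Choose a dyadic subinterval of interval $i$ of length at least $r_i/4$. Give coefficient 1 to it and to each of its dyadic ancestors of length at most $\rho_i$. Their number is $k\succeq1+\log_2(\rho_i/r_i)$. The sum of their indicators has integral at least $kr_i/4$ over interval $i$, and total integral at most $2\rho_i$.

Among earlier intervals, this sum overlaps only the two neighbors. Cancel its integral on each neighbor using one dyadic subinterval of that neighbor, with a coefficient of modulus at most 8. The resulting combination of the variables $\xi_I-\xi_I'$ is independent of the earlier increments. Its variance is $O(k)$, and its covariance with the $i$th increment is $\succeq\alpha kr_i$. This proves the claim.

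The parent relation is a binary tree on the intervals in their left-to-right order, so it has at most $4^{q-1}$ possible forms. For each form, sum over the lengths from the leaves upward, using

$$\sum_{r\in4w\mathbb N,\ r\le\rho}\frac{4w}{\alpha r\sqrt{1+\log_2(\rho/r)}}\preceq\frac{\sqrt J}\alpha\preceq J .$$

There are $1/(4w)$ choices of $u_1$. The expected product is therefore at most $1+8t\sum_{q\ge1}(CtJ)^{q-1}$. This is at most 2 for $t=c/J$ with $c$ small. ■

**Proof of Theorem 11** Take $X$ uniform and $Y\in\{-1,1\}$.

*Case 1: $\sqrt n/K^2\ge\log n$.* Put $J=\lfloor\log_2(\sqrt n/K^2)\rfloor\asymp\log\Lambda$ and $w=2^{-J}$. Let $\varphi(t)=t/(t^2+w^2)$, and let $a=c'/\sqrt J$ with $c'$ small.

Divide the domain into $K\times K$ squares and start with $f=\gamma_k$ on row $k$. At least a third of the rows have $|\gamma_k|\le1/2$. In each square of these rows, draw an independent curve $\psi$ from Lemma 10. In local coordinates $(u,v)\in[0,1]^2$, set

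$$f=\gamma_k+\frac{aK}{\sqrt n}\varphi_\psi,\qquad\varphi_\psi(u,v)=\varphi(v-\psi(u)).$$

The perturbation is at most $a/(2K)$, so it crosses no other level. Each $\partial S_k^*$ is a connected curve of length at most 2. The distribution therefore belongs to the class.

Fix one square and condition on the curves in the others. Let $\mathbb P_0$ be the law of the data with $f=\gamma_k$ on this square, and let $L_\psi$ be the likelihood ratio relative to $\mathbb P_0$. With $O=\langle\varphi_\psi,\varphi_{\psi'}\rangle$,

$$\mathbb E_0L_\psi L_{\psi'}=\Big(1+\frac{a^2O}{n(1-\gamma_k^2)}\Big)^n.$$

The Fourier transform of $\varphi$ is $-i\pi\operatorname{sgn}(\xi)e^{-w|\xi|}$, so its autocorrelation is $\pi^2p_w$. The product $\varphi_\psi\varphi_{\psi'}$ is positive for $v\notin[0,1]$. Consequently $O\le\pi^2\mathcal L$.

Let $\widehat s=\pm1$ be the estimated label at level $k$ on this square. For small $c'$, Cauchy–Schwarz and Lemma 10 give

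$$\big(\mathbb E\langle\varphi_\psi,\widehat s\rangle\big)^2\le\mathbb E_0\big\|\mathbb E_\psi[\varphi_\psi L_\psi]\big\|_2^2\le\mathbb E\big[\pi^2\mathcal L\,e^{2\pi^2a^2\mathcal L}\big]\preceq J .$$

On the other hand, $\|\varphi_\psi\|_1\succeq J$. The integral of $|\varphi_\psi|$ over the mislabeled set is $(\|\varphi_\psi\|_1-\langle\varphi_\psi,\widehat s\rangle)/2$, so its expectation is $\succeq J$. Summing over the squares gives

$$\mathbb E\,\mathcal E_K\succeq\frac1K\cdot\frac{aK}{\sqrt n}\cdot J\succeq\sqrt{J/n}.$$

*Case 2: $\sqrt n/K^2<\log n$.* Now $\log\Lambda\asymp\log\log n$ and $K\ge n^{1/8}$. Put $R=\lfloor\frac1{10}\log_2n\rfloor$ and $\epsilon^2=\log R/(4n)$. Start from the ramp $f_0(x)=(2x_2-1)/4$.

For $i=2,\dots,R+1$, put $s_i=R2^i\epsilon$ and reserve a vertical stripe of width $2^is_i$. The total width is $O(Rn^{1/5}\epsilon)=o(1)$, so the stripes can be disjoint. Fill stripe $i$ with square tiles of side $s_i$. It holds at least $1/(2R\epsilon)$ of them.

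Divide each tile into $R^2$ equal subsquares. Choose one uniformly at random, independently between tiles, and add $2^{-i}$ to $f_0$ there. Every such bump has $L_2$ norm $\epsilon$.

We check box counting at an arbitrary level $\gamma$. Apart from the line $\{f_0=\gamma\}$, the boundary involves at most $3/s_i$ bumps in stripe $i$. Each contributes at most five segments of length $s_i/R$. These bumps lie in a rectangle of width $2^is_i$ and height $3\cdot2^{-i}$, within distance $3\cdot2^{-i}$ of the line. At resolution $m$ there are three kinds of stripe.

- Stripes with $m\le2^i$ contribute only within distance $3/m$ of the line, and so meet $O(m)$ boxes altogether.
- A stripe with $2^i<m\le1/s_i$ contributes $O(m^2s_i+m2^{-i})$ boxes, by covering its rectangle.
- A stripe with $m>1/s_i$ contributes $O(1/s_i+m/R)$ boxes, by covering its segments.

The terms $m/R$ sum to at most $m$, and the other sums are geometric. The total is at most $c_*m$ for an absolute $c_*$. Every realization therefore belongs to $\mathcal D^\infty_{\rm BOX}(1,c_*)$.

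Fix a tile and condition on the others. Its $R^2$ alternatives are at mutual squared distance $2\epsilon^2$. The law of the data under each has Kullback–Leibler divergence at most $2n\epsilon^2=\frac12\log R$ from the law with no bump in that tile. By Fano's inequality, the position is misidentified with probability at least $1/2$. Any estimator thus has expected squared error at least $\epsilon^2/4$ on the tile. Summing over the tiles,

$$\mathbb E\int_{\text{stripes}}(\widehat f-f)^2\ge\epsilon/8 . \tag{11}$$

The identity behind (2) holds pointwise, and the pointwise excess loss is nonnegative. On the stripes, $\int(g^*-f)^2\preceq Rn^{1/5}\epsilon/K^2=o(\epsilon)$. Hence $\mathbb E\,\mathcal E_K\succeq\epsilon\asymp\sqrt{\log\log n/n}$. ■

## References

[1] R. M. Willett and R. D. Nowak, "Minimax optimal level-set estimation," *IEEE Trans. Image Process.*, vol. 16, 2007.

[2] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

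[3] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Ann. Statist.*, vol. 27, 1999.

[4] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[5] I. Gibbs and R. J. Tibshirani, "Sample-efficient omniprediction for proper losses," arXiv:2510.12769.

[6] A. Cohen, R. DeVore, P. Petrushev, and H. Xu, "Nonlinear approximation and the space $BV(\mathbb R^2)$," *Amer. J. Math.*, vol. 121, 1999.

[7] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, "Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers," in *Advances in Neural Information Processing Systems*, 2016.

[8] S. Chatterjee and O. Zeitouni, "Thresholds for detecting an anomalous path from noisy environments," *Ann. Appl. Probab.*, vol. 28, 2018.

[9] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

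[10] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, vol. 26, 1998.

[11] S. M. Berman, "Local nondeterminism and local times of Gaussian processes," *Indiana Univ. Math. J.*, vol. 23, 1973.

[12] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[13] V. Chernozhukov, I. Fernández-Val, and A. Galichon, "Quantile and probability curves without crossing," *Econometrica*, vol. 78, 2010.

[14] W. Gustin, "Boxing inequalities," *J. Math. Mech.*, vol. 9, 1960.

[15] D. M. Greig, B. T. Porteous, and A. H. Seheult, "Exact maximum a posteriori estimation for binary images," *J. Roy. Statist. Soc. B*, vol. 51, 1989.

[16] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

[17] W. B. Johnson, G. Schechtman, and J. Zinn, "Best constants in moment inequalities for linear combinations of independent and exchangeable random variables," *Ann. Probab.*, vol. 13, 1985.

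[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin: Springer, 1991.
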